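# Shared and regulated multipliers for nondifferentiable multiobjective variational problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector duals of Kim and Kim linearize several terms $(x^TB_i(t)x)^{1/2}$ with one multiplier. We determine when one multiplier suffices and how regular it is. We consider fixed endpoint problems without inequality constraints, with $C^3$ data, the strengthened Legendre condition, and partial sums of the $B_i$ of constant rank. Every properly efficient solution has multipliers, one for each objective, with one-sided limits at every time. They need not be piecewise Hölder continuous or of bounded variation. A shared multiplier gives strong duality for all convex integrands and boundary values exactly when, at each time, the distinct nonzero $B_i$ have independent ranges. For nonnegative convex integrands of quadratic growth we also find the sharp duality gap.

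## 1. Introduction

Chandra, Craven and Husain [4] studied duality for variational problems with a square root term. In [8], Kim and Kim formulated Wolfe and Mond–Weir duals for several objectives, with a single piecewise smooth function $\omega$ serving all the matrices $B_i$. Husain and Mattoo [7] use one function for each objective. Separation arguments provide only separate, measurable multipliers. This raises the question of when the multiplier required in [8] exists.

Its regularity is a junction problem at the times when the solution meets the kernels of the $B_i$. In related control problems the control can chatter or wind infinitely often at a junction [13,14]. Agrachev and Biolo [1] obtained isolated jumps for time-optimal controls in a single ball, under Lie bracket conditions. Andersson et al. [2] studied the free boundary for the single isotropic term $|x|$ in several independent variables.

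In this paper we allow any number of semidefinite terms with overlapping ranges. Under assumptions (H1) and (H2) below, and without inequality constraints, we prove that the acceleration and suitably chosen multipliers have one-sided limits everywhere. No analyticity, strict complementarity or finiteness of the set of junctions is assumed. For convex integrands we then characterize the families $(B_i)$ that admit a shared multiplier, and bound the gap for the others under a growth condition. Examples show the limits of these results and disprove the strong duality theorems of [8] as stated there.

Our rescaling argument follows the monotonicity method of Weiss [12]. The use of the Łojasiewicz inequality for uniqueness of blow-up limits goes back to Simon [10]; see [5] for logarithmic rates in the obstacle problem. Such arguments give only weak convergence of the acceleration. Lemma 3 supplies the passage to uniform convergence.

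## 2. Notations and preliminary results

Let $I=[a,b]$ and $P=\{1,\dots,p\}$. Let $X$ be the set of continuous, piecewise $C^1$ functions $x:I\to R^n$ with $x(a)=\alpha$, $x(b)=\beta$. For symmetric positive semidefinite matrices $B_i(t)$, put $|x|_i=(x^TB_i(t)x)^{1/2}$. We consider

$$\text{(MP)}\quad \text{Minimize }(J_1(x),\dots,J_p(x))\text{ over }X,\qquad J_i(x)=\int_a^b\big[f^i(t,x,\dot x)+|x|_i\big]dt.$$

We use two assumptions.

**(H1)** Each $f^i$ is $C^3$, and $f^i_{\dot x\dot x}$ is positive definite.

**(H2)** Each $B_i$ is $C^3$, and for every $S\subset P$ the rank of $\sum_{i\in S}B_i(t)$ is independent of $t$.

The rank condition holds for all constant matrices and all positive definite ones. Under (H2), $B_i^{1/2}$ is $C^3$. We write $A^+$ for the pseudoinverse, which is continuous on matrices of fixed rank. Positive constants $c$ may change from line to line.

**Definition 1** [6]. A point $x^0\in X$ is *properly efficient* if there is $\Lambda>0$ such that, whenever $x\in X$ and $J_i(x)<J_i(x^0)$, some $j$ satisfies $J_i(x^0)-J_i(x)\le\Lambda(J_j(x)-J_j(x^0))$.

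Every minimizer of $\sum\tau_iJ_i$ with all $\tau_i>0$ is properly efficient [6].

**Definition 2.** A function on $I$ is *regulated* if it has finite one-sided limits at every point.

**Definition 3.** A vector $\omega$ *supports* $x$ for $B_i$ if $\omega^TB_i\omega\le1$ and $x^TB_i\omega=|x|_i$.

When $B_ix\ne0$, this is equivalent to

$$B_i\omega=B_ix/|x|_i. \tag{1}$$

For $S\subset P$, let $W_S\subset(R^n)^S$ be the product of the closed unit balls, and put $\|v\|=\sum_{i\in S}|v_i|$. Thus $w\in\partial\|v\|$ means that $w\in W_S$ and $w\cdot v=\|v\|$. A subscript $T\subset S$ selects blocks. For a square matrix $M$ on $(R^n)^S$, $M_T$ is the principal submatrix.

Given $\tau_i>0$, let $C(t)$ be the matrix with row blocks $C_i=\tau_iB_i^{1/2}$.

**Lemma 1.** *Assume* (H2). *The element $\sigma(t,\xi)$ of least Euclidean norm in*
$$F(t,\xi)=\{w\in W_P:\ C(t)^Tw=\xi\}$$
*is continuous on the compact set of pairs $(t,\xi)$ with $F(t,\xi)\neq\emptyset$.*

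**Proof.** Let $(t_k,\xi_k)\to(t,\xi)$ and $w^k\in F(t_k,\xi_k)$. Take $w^*$ in the relative interior of $F(t,\xi)$, and let $S=\{i:|w_i^*|<1\}$. For $i\notin S$, $w_i^*$ is an extreme point of the ball, so every element of $F(t,\xi)$ has this block. By compactness, $w_i^k\to w_i^*$ for $i\notin S$. Hence
$$\eta_k=C_S(t_k)^T(w_S^k-w_S^*)\to0.$$
Replace $w_S^k$ by $w_S^*+(C_S(t_k)^T)^+\eta_k$. By (H2), the new vectors tend to $w^*$, and they lie in $F(t_k,\xi_k)$ for large $k$.

Every cluster point of $\sigma(t_k,\xi_k)$ therefore lies in $F(t,\xi)$ and has norm at most $|w^*|$. Such points $w^*$ are dense in $F(t,\xi)$, so the cluster point is $\sigma(t,\xi)$. □

Let $M$ be symmetric positive semidefinite on $(R^n)^S$ and let $\bar w\in(R^n)^S$. Put

$$N=M^{1/2},\qquad K=N(W_S-\bar w),\qquad \Phi(\eta)=\tfrac12|\eta|^2-\operatorname{dist}(\eta,K)^2. \tag{2}$$

The set $K$ is compact, convex and semialgebraic. Hence $\Phi$ is $C^1$ and semialgebraic, with $\nabla\Phi(\eta)=2\pi(\eta)-\eta$, where $\pi$ is the projection onto $K$.

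We use the Łojasiewicz inequality [3] in the following form. For every bounded set and every real $\ell$ there are $\theta\in[\frac12,1)$ and $c,\varepsilon>0$ such that, on that set,

$$|\Phi-\ell|^\theta\le c|\nabla\Phi|\quad\text{whenever }|\Phi-\ell|<\varepsilon. \tag{3}$$

All critical points of $\Phi$ lie in $2K$, so (3) shows that $\Phi$ has finitely many critical values.

## 3. Optimality

The next two lemmas use the notation (2). Relations involving $w$ or second derivatives hold almost everywhere.

**Lemma 2.** *Let $v\in C^{1,1}([0,t_1],(R^n)^S)$ and a measurable $w$ satisfy*
$$v(0)=\dot v(0)=0,\qquad w\in\partial\|v\|,\qquad \ddot v=M(w-\bar w)+O(t).$$

(i) *The limit of $v(t)/t^2$ as $t\downarrow0$ exists.*

(ii) *Suppose that the error term vanishes, $t_1=2$, $|N^+v(1)|=\delta$, and $|N^+v(t)|\le\delta t^2$ on $[1,2]$. Then $4\delta^2$ is a critical value of $\Phi$.*

**Proof.** Put $z=N^+v$ and $\zeta=N(w-\bar w)\in K$. Then $\ddot z=\zeta+O(t)$, and the second derivative of $v-Nz$ is $O(t)$. The support function of $K$ is $h(z)=\|Nz\|-\bar w\cdot Nz$.

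The function $H=\|v\|-\bar w\cdot v$ differs from both $h(z)$ and $\zeta\cdot z$ by $O(t^3)$. Also
$$\dot H=(w-\bar w)\cdot\dot v=\ddot z\cdot\dot z+O(t^2).$$
Consequently

$$z\cdot\ddot z=h(z)+O(t^3),\qquad \tfrac12|\dot z|^2=h(z)+O(t^3). \tag{4}$$

Write $t=e^s$, $z=t^2u(s)$ and $\psi=|u|^2$, with primes for derivatives in $s$. Both $u$ and $u'$ are bounded. Since $\dot z=t(u'+2u)$ and $\ddot z=u''+3u'+2u$, (4) gives
$$\psi''+\psi'=3|u'|^2+O(e^s).$$
Therefore

$$\psi'=3q+O(e^s),\qquad q(s)=\int_{-\infty}^se^{r-s}|u'(r)|^2dr. \tag{5}$$

As $\psi$ is bounded, $q$ is integrable, $\psi$ has a limit $\psi_*$ at $-\infty$, and $\psi-\psi_*=3\int_{-\infty}^sq+O(e^s)$.

Set $\chi=q+|u'|^2+e^s$, which is bounded, and $\Theta(s)=\int_{-\infty}^s\chi$. From $q'+q=|u'|^2$ we obtain

$$\Theta\le c\,(|\psi-\psi_*|+\chi). \tag{6}$$

The vector $U=2u=2t^{-2}\int_0^t(t-r)\ddot z(r)\,dr$ is an average of $\ddot z$, so $\operatorname{dist}(U,K)=O(e^s)$. With $\pi=\pi(2U)$, the projection inequality gives $(2U-\pi)\cdot(U-\pi)\le ce^s$. Using (4) and (5),
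$$|\pi-U|^2-ce^s\le U\cdot(\pi-U)\le h(U)-|U|^2=|u'|^2+2\psi'+O(e^s)\le c\chi.$$
It follows that $|\nabla\Phi(2U)|=2|\pi-U|\le c\chi^{1/2}$ and
$$\Phi(2U)=|U|^2+2U\cdot(\pi-U)-|\pi-U|^2=4\psi+O(\chi).$$

Apply (3) with $\ell=4\psi_*$. For $s$ near $-\infty$ it gives $|\psi-\psi_*|\le c\chi^{1/(2\theta)}$ wherever $\chi$ is small. Where $\chi$ is bounded below, this estimate is trivial. By (6), $\Theta^\theta\le c\chi^{1/2}$. Hence
$$|u'|\le\chi^{1/2}\le c\,\chi\,\Theta^{-\theta}=\frac{c}{1-\theta}\,(\Theta^{1-\theta})'.$$
Thus $u'$ is integrable and $u$ converges. Since $v=Nz+O(t^3)$, this proves (i).

In case (ii) all errors vanish, so $\psi'=3q\ge0$. The hypothesis forces $q=0$ on $[0,\log2]$, and therefore $u$ is constant. Then $U=\ddot z\in K$ and $h(U)=|U|^2$, which give $\pi(2U)=U$. Hence $\nabla\Phi(2U)=0$ and $\Phi(2U)=4\delta^2$. □

**Lemma 3.** *Let $\bar w\in W_S$, let $Q$ be a bounded open interval, and let $\varepsilon_k\to0$. Suppose that $v^k\in C^{1,1}(Q,(R^n)^S)$ and measurable $w^k\in\partial\|v^k\|$ satisfy*

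(a) $|\ddot v^k-M(w^k-\bar w)|\le\varepsilon_k$;

(b) $\operatorname{dist}(v_T^k,\operatorname{ran}M_T)\le\varepsilon_k|v_T^k|$ *on $Q$, for every $T\subset S$;*

(c) $\ddot v^k\to0$ *weak\* in $L^\infty(Q)$.*

*Then $\ddot v^k\to0$, and hence $M(w^k-\bar w)\to0$, in $L^\infty_{\rm loc}(Q)$.*

**Proof.** We use induction on $|S|$, the empty case being trivial. Suppose the conclusion fails. Along a subsequence there are points $t_k\to\bar t\in Q$ at which $\ddot v^k$ exists and

$$|\ddot v^k(t_k)|\ge\delta_0>0. \tag{7}$$

Since $\ddot v^k=0$ almost everywhere on $\{v^k=0\}$, we may require
$$\rho_k=|v^k(t_k)|^{1/2}+|\dot v^k(t_k)|>0.$$
We pass to further subsequences as needed.

*Case 1: $\inf\rho_k>0$.* Divide $v^k$ by $|v^k(t_k)|+|\dot v^k(t_k)|$. By (b) and (c), the quotients converge uniformly to an affine function $l\not\equiv0$ with values in $\operatorname{ran}M$. A weak\* limit $w$ of $w^k$ satisfies $w\cdot l=\|l\|$ and $M(w-\bar w)=0$. Hence $\bar w\cdot l=\|l\|$, and so $\bar w_i\cdot l_i=|l_i|$ for every $i$.

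Choose $i$ with $l_i\not\equiv0$. The affine function $\bar w_i\cdot l_i$ is nonnegative and not identically zero, so it is positive on $Q$. Therefore $w_i^k=v_i^k/|v_i^k|\to\bar w_i$ locally uniformly.

The induction hypothesis now applies near $\bar t$ to $T=S\setminus\{i\}$. It gives $M_T(w_T^k-\bar w_T)\to0$ in $L^\infty$ near $\bar t$. Thus $(w^k-\bar w)^TM(w^k-\bar w)\to0$ there. Since $M$ is semidefinite, $M(w^k-\bar w)\to0$ there as well. By (a), this contradicts (7).

*Case 2: $\rho_k\to0$.* By (c), $v^k\to0$ uniformly. Whenever $\rho_k\le r_k\to0$, the functions $r_k^{-2}v^k(t_k+r_kt)$ have a subsequence converging in $C^1_{\rm loc}(R)$. Its limit $V$ takes values in $\operatorname{ran}M$ and solves

$$\ddot V=M(w-\bar w),\qquad w\in\partial\|V\|. \tag{8}$$

Let $V$ be the limit for $r_k=\rho_k$, and put $Z=N^+V$. We claim that $Z(t)=o(t^2)$ as $|t|\to\infty$.

Otherwise, after reversing time if necessary, choose
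$$0<\delta<\limsup_{t\to+\infty}|Z(t)|/t^2$$
so that $4\delta^2$ is not a critical value of $\Phi$. Fix $r_0>0$ with $\bar t+2r_0\in Q$. Let $r_k$ be the largest $r\in[0,r_0]$ with $|N^+v^k(t_k+r)|\ge\delta r^2$. The choice of $\delta$ gives $r_k/\rho_k\to\infty$, and $v^k\to0$ gives $r_k\to0$.

The limit $\tilde V$ at these scales solves (8) and vanishes at $0$ together with its derivative. It satisfies $|N^+\tilde V(t)|\le\delta t^2$ for $t\ge1$, with equality at $t=1$. This contradicts Lemma 2(ii) and proves the claim.

As $\ddot Z$ is bounded, the claim implies $\dot Z=o(|t|)$. Fix $r$ and put $\Delta=Z(\cdot+r)-Z$. Monotonicity of the subdifferential gives
$$\Delta\cdot\ddot\Delta=(w(\cdot+r)-w)\cdot(V(\cdot+r)-V)\ge0.$$
Thus $|\Delta|$ is convex. It is $o(|t|)$, hence constant. Then $0=\frac{d^2}{dt^2}|\Delta|^2\ge2|\dot\Delta|^2$. Since $r$ is arbitrary, $Z$ and $V=NZ$ are affine.

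The functions $\rho_k^{-2}v^k(t_k+\rho_kt)$ therefore satisfy (a)–(c) on $(-1,1)$. They satisfy (7) at $0$ and fall under Case 1, which is impossible. □

For weights $\tau$, write $L=\sum\tau_if^i$. We consider, in the sense of distributions,

$$\frac d{dt}L_{\dot x}(t,x,\dot x)=L_x(t,x,\dot x)+\sum_{i=1}^p\tau_iB_i\omega_i. \tag{9}$$

**Theorem 1.** *Assume* (H1) *and* (H2). *Let $x\in X$ satisfy* (9), *where each $\tau_i>0$ and each $\omega_i$ is measurable and supports $x$ for $B_i$ almost everywhere. Then $\dot x$ is Lipschitz and $\ddot x$ has a regulated representative. The $\omega_i$ can be replaced by regulated functions which satisfy* (9) *and support $x$ at every time.*

**Proof.** By (9), $L_{\dot x}$ is Lipschitz along $x$. By (H1), $L_{\dot x}(t,x,\cdot)$ is an injective local diffeomorphism. Thus $x$ has no corners and $\dot x$ is Lipschitz.

Put $A=L_{\dot x\dot x}(t,x,\dot x)$, $v=Cx$, $w_i=B_i^{1/2}\omega_i$ and $\xi=C^Tw$. Then $w\in\partial\|v\|$ and

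$$A\ddot x=\xi+e(t),\qquad \ddot v=CA^{-1}C^Tw+d(t), \tag{10}$$

where $A$, $e$ and $d$ are Lipschitz.

Fix a time in $[a,b)$ and translate it to $0$. We show that $\xi$ has an essential right limit there. Let $M=(CA^{-1}C^T)(0)$. For every $T\subset P$ we have $\operatorname{ran}M_T=\operatorname{ran}C_T(0)$ and $v_T=C_TC_T^+v_T$. Hence (H2) gives

$$\operatorname{dist}(v_T(t),\operatorname{ran}M_T)\le ct\,|v_T(t)|. \tag{11}$$

Let $S=\{i:v_i(0)=\dot v_i(0)=0\}$. For $i\notin S$ and small $t>0$, $w_i=v_i/|v_i|$ is a constant plus $O(t)$. Thus
$$\ddot v_S=M_Sw_S+d_0+O(t)$$
for a constant $d_0$. By (11), the component of $v_S$ orthogonal to $\operatorname{ran}M_S$ is $O(t^3)$. This forces $d_0\in\operatorname{ran}M_S$, so $v_S/t^2$ converges by Lemma 2(i).

Let $T$ consist of those $i\in S$ with $v_i=o(t^2)$. For every $i\in P\setminus T$, $w_i=v_i/|v_i|$ has a right limit. Therefore
$$\ddot v_T=M_Tw_T+d_1+o(1)$$
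for a constant $d_1$. The average $2v_T/t^2$ of $\ddot v_T$ tends to zero, and $M_TW_T$ is compact and convex. Hence $d_1=-M_T\bar w$ for some $\bar w\in W_T$.

Apply Lemma 3 on $(0,3)$ to $v^k(t)=4^kv_T(2^{-k}t)$. Condition (b) follows from (11), and (c) from $v_T=o(t^2)$. Convergence on $[1,2]$ shows that $M_T(w_T-\bar w)$ has essential right limit zero. Since $A(0)$ is positive definite, so does $C_T(0)^T(w_T-\bar w)$. Thus $\xi$ has an essential right limit. Left limits follow by reversing time.

Redefine $\xi$ as its essential right limit, using the left limit at $b$. This changes $\xi$ only on a null set and makes it regulated. By (10), $\ddot x$ is then regulated. Taking limits, we have $F(t,\xi(t))\ne\emptyset$ and $\xi\cdot x=\|Cx\|$ for every $t$.

By Lemma 1, $\tilde w(t)=\sigma(t,\xi(t))$ is regulated. It satisfies $\tilde w\cdot Cx=\|Cx\|$, so $\tilde w\in\partial\|v\|$. The functions $(B_i^{1/2})^+\tilde w_i$ have the required properties. □

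**Theorem 2.** *Assume* (H1) *and* (H2), *and let $x^0$ be properly efficient for* (MP). *Then* (9) *holds at $x^0$ with weights $\tau_i>0$, $\sum\tau_i=1$, and regulated functions $\omega_i$ supporting $x^0$ for $B_i$ at every time.*

**Proof.** Put $\varepsilon=1/(p\Lambda)$ and $\tilde J_i=J_i+\varepsilon\sum_jJ_j$. No $x\in X$ strictly decreases every $\tilde J_i$. Indeed, the least increment $J_i(x)-J_i(x^0)$ would then be some $-m<0$. Every increment would be less than $\varepsilon pm=m/\Lambda$, contrary to Definition 1.

For $\phi\in C^1$ vanishing at $a$ and $b$,
$$J_i'(x^0;\phi)=\max_{w_i}\int_a^b\big[f_x^i\cdot\phi+f^i_{\dot x}\cdot\dot\phi+w_i\cdot B_i^{1/2}\phi\big]dt.$$
The maximum is over the weak\* compact convex set of measurable subgradients of the Euclidean norm at $B_i^{1/2}x^0$.

The sublinear functionals $\tilde J_i'(x^0;\cdot)$ are never all negative. Separation in $R^p$ gives a nontrivial nonnegative combination of them which is nonnegative. Hence $\sum\tau_iJ_i'(x^0;\cdot)\ge0$ with all $\tau_i>0$, and we normalize $\tau$.

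By the minimax theorem [11], a single choice of $(w_i)$ makes the weighted integral nonnegative for every $\phi$. By linearity it vanishes. This is (9) with $\omega_i=(B_i^{1/2})^+w_i$. Now apply Theorem 1. □

## 4. Wolfe and Mond–Weir vector duality

Without inequality constraints, both duals of [8] become

$$\text{(MDP)}\quad\text{Maximize }(G_1,\dots,G_p),\qquad G_i(y,\omega)=\int_a^b\big[f^i(t,y,\dot y)+y^TB_i\omega\big]dt,$$

subject to $y\in X$, $\tau_i\ge0$, $\sum\tau_i=1$ and

$$\frac d{dt}L_{\dot x}(t,y,\dot y)=L_x(t,y,\dot y)+\sum_{i=1}^p\tau_iB_i\omega,\qquad \omega^TB_i\omega\le1\quad(i\in P). \tag{12}$$

We allow any measurable $\omega$, so the negative results below apply to every smaller class.

**Definition 4.** A family of positive semidefinite matrices is *separated* if its distinct nonzero members have linearly independent ranges. A *relation* is an equation $\sum u_i=0$, indexed by these distinct members, with $u_i\in\operatorname{ran}B_i$ not all zero.

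**Lemma 4.** *For fixed matrices $B_i$, let $\Omega$ be the set of $x$ for which no vector supports $x$ for all $B_i$ simultaneously. Then $\Omega$ is an open cone, and it is empty exactly when the family is separated. It has full measure if some relation has $u_i\ne0$ with $\operatorname{rank}B_i\ge2$.*

**Proof.** Discard zero and repeated matrices. A common supporting vector may be projected onto $\operatorname{ran}\sum B_i$, where such vectors form a bounded set. Thus the complement of $\Omega$ is closed. Clearly $\Omega$ is a cone.

For a separated family, the map $\omega\mapsto(B_i\omega)_i$ is onto $\prod\operatorname{ran}B_i$, because its adjoint is injective there. Hence $\Omega=\emptyset$.

Now suppose a relation exists. If two members are proportional, their equations (1) are incompatible off their common kernel, and $\Omega$ has full measure. Assume that no two are proportional. By (1),
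$$\varphi(x)=\sum_i u_i\cdot x/|x|_i$$
vanishes at every $x\notin\Omega$ outside the kernels.

If every matrix with $u_i\ne0$ has rank one, then $\varphi$ is a nontrivial combination of sign functions of distinct hyperplanes. It has a jump, so $\Omega\ne\emptyset$.

Otherwise, say $u_1\ne0$ and $\operatorname{rank}B_1\ge2$. If $\Omega$ does not have full measure, analyticity makes $\varphi$ vanish on an open set outside the kernels. Choose a generic line $e+se'$ with $e$ in that set. Then $u_1\cdot e'\ne0$, the real quadratics $|e+se'|_i^2$ are pairwise nonproportional, and the first has a nonreal root $s_1$. No other quadratic vanishes at $s_1$, since it would also vanish at $\bar s_1$.

Continue the identity $\varphi(e+se')=0$ analytically along a path to $s_1$ avoiding the other roots. The first term becomes unbounded while the others remain bounded, a contradiction. □

**Theorem 3** (Weak Duality). *Assume* (H1), *with each $f^i$ convex in $(x,\dot x)$. If $x\in X$ and $(y,\omega,\tau)$ is feasible for* (MDP), *then*

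$$\sum\tau_iG_i(y,\omega)\le\sum\tau_iG_i(x,\omega)\le\sum\tau_iJ_i(x). \tag{13}$$

*If also $J_i(x)\le G_i(y,\omega)$ for all $i$, then $x=y$, the objective vectors are equal, and $\omega$ supports $x$ for every $B_i$ almost everywhere.*

**Proof.** As in [8], the first inequality follows from convexity and (12), and the second from the Schwarz inequality.

The additional hypothesis forces equality in (13). Then, for almost every $t$, $L$ is affine on the segment from $(y,\dot y)$ to $(x,\dot x)$. Its semidefinite Hessian annihilates $(\phi,\dot\phi)$, where $\phi=x-y$. Thus $L_{\dot x\dot x}\dot\phi+L_{\dot xx}\phi=0$, and $\phi(a)=0$ gives $\phi=0$.

Finally, $J_i(x)\le G_i(x,\omega)$ forces $x^TB_i\omega=|x|_i$ almost everywhere. □

**Theorem 4** (Strong Duality). *Assume* (H2), *and consider integrands which satisfy* (H1) *and are convex in $(x,\dot x)$.*

(i) *Suppose $(B_i(t))$ is separated for every $t$. For every properly efficient $x^0$ there are a regulated $\omega$ and positive weights $\tau$ such that $(x^0,\omega,\tau)$ is efficient for* (MDP) *and $G_i(x^0,\omega)=J_i(x^0)$ for all $i$.*

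(ii) *Suppose $(B_i(t_0))$ is not separated, and let $\Omega\ne\emptyset$ be its cone from Lemma 4. Whatever the integrands, no $x\in X$ with $x(t_0)\in\Omega$ has the objective vector of a feasible point of* (MDP). *For suitable integrands and boundary values, such an $x$ is properly efficient.*

**Proof.** (i) If $B_i=B_j\ne0$ at one time, (H2) makes their ranges coincide at all times. Separation then gives $B_i\equiv B_j$. The nonzero matrices therefore fall into classes $E$ of identical functions $B_E$.

Take $\tau$ and $\omega_i$ from Theorem 2, and set
$$\omega_E=\sum_{i\in E}\tau_i\omega_i\Big/\sum_{i\in E}\tau_i.$$
This function is regulated and supports $x^0$ for $B_E$.

The system $B_E\omega=B_E\omega_E$, taken over all classes, is solvable by the proof of Lemma 4. Its matrix has constant rank, so its least norm solution $\omega$ is regulated. This $\omega$ satisfies (12) and supports $x^0$ for every $B_i$. The objective vectors are therefore equal, and dual efficiency follows from Theorem 3.

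(ii) If the objective vectors were equal, Theorem 3 would give a common supporting vector for $x(t)$ at almost every $t$. Project it onto $\operatorname{ran}\sum B_i(t)$. By (H2) the projections are bounded. A cluster point as $t\to t_0$ contradicts $x(t_0)\in\Omega$.

For the last assertion, take $\alpha=\beta\in\Omega$ and $f^i=\mu|\dot x|^2$. The minimizer of $\sum J_i$ in $H^1$ satisfies (9), by the last step of the proof of Theorem 2. It therefore lies in $X$ and is properly efficient. It tends uniformly to $\alpha$ as $\mu\to\infty$. □

In particular, suppose two of the $B_i(a)$ are distinct and positive definite. Then, for almost every initial value $\alpha$, no primal objective vector is a dual objective vector. The next result bounds the loss.

**Theorem 5** (Duality Gap). *Assume* (H1) *and* (H2). *Let each $f^i$ be convex in $(x,\dot x)$, with*
$$c^{-1}|\dot x|^2\le f^i\le c(1+|x|^2+|\dot x|^2).$$
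*For positive weights of sum one, put $\tau_0=\min\tau_i$ and $\kappa=\frac12(1+\tau_0^{-1/2})$. Then some feasible $(y,\omega,\tau)$, with $\omega$ measurable, satisfies*
$$\inf_X\sum\tau_iJ_i\le\kappa\sum\tau_iG_i(y,\omega).$$
*For each $\tau$ the constant $\kappa$ is best possible. For equal weights it is $(1+\sqrt p)/2$.*

**Proof.** Suppose $m=\max_i|x|_i=|x|_j>0$. Put $r_i=|x|_i/m$ and $\omega=x/m$. Then $\omega^TB_i\omega\le1$ for all $i$, and

$$\frac1m\sum\tau_i\big(\kappa\,x^TB_i\omega-|x|_i\big)=\sum\tau_i(\kappa r_i^2-r_i)\ge\tau_j(\kappa-1)-\frac{1-\tau_j}{4\kappa}\ge0. \tag{14}$$

Consider the measurable $\omega$ with values in $\operatorname{ran}\sum B_i$ and $\omega^TB_i\omega\le1$ for all $i$. They form a weakly compact convex subset of $L^2$. By (14) and $f^i\ge0$,
$$\kappa\max_\omega\sum\tau_iG_i(x,\omega)\ge\sum\tau_iJ_i(x)$$
for every $x\in H^1$ with the given boundary values. Since $X$ is dense among these, the minimax theorem [11] gives $\omega$ with
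$$\kappa\inf_x\sum\tau_iG_i(x,\omega)\ge\inf_X\sum\tau_iJ_i.$$

By convexity and the growth bounds, the infimum on the left is attained at some $y\in H^1$, and $y$ satisfies (12). Thus $L_{\dot x}$ is continuous along $y$. Since $L_{\dot x}(t,y,\cdot)$ is a diffeomorphism of $R^n$, $y$ is $C^1$.

For sharpness take $n=1$, $I=[0,1]$, $\alpha=\beta=1$, $f^i=\mu\dot x^2$ and $B_i=r_i^2$. Let $r_j=1$ for one index of least weight, and $r_i=1/(2\kappa)$ otherwise. By (13) with $x\equiv1$, every weighted dual value is at most $\sum\tau_ir_i^2$. As $\mu\to\infty$, the primal value tends to $\sum\tau_ir_i=\kappa\sum\tau_ir_i^2$. □

## 5. Examples

All the problems below are convex, so their Euler–Lagrange conditions imply minimality.

**Example 1** (No shared multiplier). Let $I=[-1,1]$, $n=1$, $\alpha=\beta=1$, $B_1=1$, $B_2=9$, and
$$f^1=\tfrac12\dot x^2-2x+2tx,\qquad f^2=\tfrac12\dot x^2-2x-2tx.$$
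The function $x^0\equiv1$ minimizes $J_1+J_2$. It minimizes neither objective separately, so both auxiliary problems $(P_k(x^0))$ of [8] satisfy Slater's condition.

With $s=\tau_2-\tau_1$, (12) at $y=x^0$ reads $(5+4s)\omega=2+2st$ and $|\omega|\le\frac13$. This requires $6+6|s|\le5+4s$, which is impossible. Hence Theorems 4 and 7 of [8] fail as stated (take $g\equiv-1$ there).

**Example 2** (No Hölder multiplier). Let $p=1$, $n=2$, $f=\frac14|\dot x|^2-x_2$, and let the square root term be $h(x)=(x_1^2+2x_1x_2+2x_2^2)^{1/2}$. For $x=t^2u(\log t)$, (9) becomes
$$u''+3u'+2u=2\nabla h(u)-(0,2).$$
With $\vartheta=u_2/u_1$,
$$\nabla h=\big(1+O(\vartheta^2),\ 1+\vartheta-\tfrac32\vartheta^2+O(\vartheta^3)\big).$$
The equilibrium $u=(1,0)$ has eigenvalues $0,-1,-2,-3$. On a center manifold, $u_1-1$ and $u'$ are $O(u_2^2)$, and $u_2'=-u_2^2+O(u_2^3)$. Thus there is a solution with $u_2\sim1/s$ as $s\to-\infty$.

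The corresponding $x$ is a minimizer on some $[0,b]$. Its only multiplier is $x/h(x)$, whose second component is asymptotic to $1/\log t$. It is not piecewise Hölder continuous for any exponent.

**Example 3** (Unbounded variation). Given $k\ge3$ and $\gamma\ge1$, we construct a problem with constant $B_i$ and $C^k$ integrands for which every family of multipliers has infinite $\gamma$-variation.

Choose $m$ with $2^m>k(\gamma+1)$, and let $I=[0,1]$, $p=2m$, $\alpha=\beta=0$. Use coordinates $x_*$, $x_0$ and $x_j^\pm$ for $1\le j\le m$. The square root terms are
$$\big((x_{j-1}^\pm)^2+(x_j^\pm)^2\big)^{1/2},\qquad x_0^\pm=x_0.$$
Let $g(s)=1-\sqrt{1-s^2}$, let $g_m$ be its $m$th iterate, and put $\vartheta^\pm=\frac t4(2\pm\sin t^{-\gamma})$. Define
$$\xi_*=0,\qquad \xi_0=t,\qquad \xi_j^\pm=1\ \ (1\le j<m),\qquad \xi_m^\pm=1-g_m(\vartheta^\pm).$$
Since $g_m$ is analytic and vanishes to order $2^m$ at zero, $\xi$ is $C^k$. Set
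$$f^i=\tfrac12|\dot x|^2-\frac1p\,\xi\cdot x+\Big(t^i-\frac1p\sum_{l=1}^pt^l\Big)x_*.$$

At $x\equiv0$, the $x_*$ component of (9) forces $\tau_i=1/p$. The remaining components ask for points $(s_j^\pm,c_j^\pm)$ of the unit disc with
$$s_1^++s_1^-=t,\qquad c_j^\pm+s_{j+1}^\pm=1\ \ (j<m),\qquad c_m^\pm=1-g_m(\vartheta^\pm).$$
One solution is $s_1^\pm=\vartheta^\pm$, $c_j^\pm=1-g(s_j^\pm)$, $s_{j+1}^\pm=g(s_j^\pm)$. Hence $x\equiv0$ is properly efficient.

In any solution $1-c_j^\pm\ge g(|s_j^\pm|)$, so $g_m(|s_1^\pm|)\le g_m(\vartheta^\pm)$. Since $\vartheta^++\vartheta^-=t$, this forces $s_1^\pm=\vartheta^\pm$. These functions have infinite $\gamma$-variation.

**Example 4** (The hypotheses of Theorem 2). In each case below, one-sided limits fail at $0$. We work on a short interval $[0,b]$ and identify $R^2$ with the complex plane.

(a) *A merely continuous matrix.* Let $f=\frac12|\dot x|^2$ and $x=t^2e^{i\vartheta}$, where $\vartheta=\log\log(1/t)$. Then $\ddot x=2e^{i\vartheta}+o(1)$ has no limit. With $\nu=ie^{i\vartheta}$, the matrix $B=\ddot x\ddot x^T+4\nu\nu^T$ tends to four times the identity, and $\ddot x=Bx/(x^TBx)^{1/2}$.

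(b) *Constant rank of the individual matrices only.* Take the terms $|x_1\pm\phi(t)x_2|$, where $\phi=e^{-1/t}\sin(1/t)$, and $f^1=f^2=\frac12|\dot x|^2$. A curve $(0,x_2)$ with $x_2>0$ and $\ddot x_2=|\phi|$ minimizes $J_1+J_2$. By (1), $(1,\phi)\cdot\omega_1=\operatorname{sgn}\phi$ wherever $\phi\ne0$.

(c) *Active linear constraints.* We use a logarithmic spiral of the kind in [13]. The curve $z=t^{4+i\sqrt5}/126$ satisfies $z^{(4)}=-z/|z|$. Let $x=(z,v)\in R^4$ and $\mathbf 1=(1,1)$. Take the term $|z|$, the constraint $\dot z-v\le0$, and
$$f=\tfrac12|\dot z-v|^2+\tfrac12|\dot v|^2-\mathbf 1\cdot(\dot z-v).$$
Then $(z,\dot z)$ is optimal, with constraint multiplier $\mathbf 1-z^{(3)}\ge0$. The forced multiplier $z/|z|$ has no limit.

(d) *A general smooth support function.* Take a smooth function $\phi$ on the sphere $S^2$ with a descending gradient orbit accumulating on a circle, as in [9]. Put
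$$\Psi=|x|^{3/2}\big(1+\varepsilon\phi(x/|x|)\big),\qquad h=\tfrac12|\nabla\Psi|^2.$$
For small $\varepsilon>0$, $h$ is convex, because it is homogeneous of degree one and $C^2$-close to $\frac98|x|$ on the sphere. Solutions of $\dot x=\nabla\Psi$ satisfy $\ddot x=\nabla h(x)$, so they minimize $\int[\frac12|\dot x|^2+h(x)]dt$.

Followed backward, such a solution reaches the origin, say at $t=0$, with $|x|$ comparable to $t^2$. Its direction follows the descending gradient flow of $\phi$ for infinite time. For the chosen orbit, $x/t^2$ has no limit, and hence neither does $\ddot x$.
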